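# A DELETION THRESHOLD FOR ATTAINING THE OPTIMAL RATE IN BI-OBJECTIVE SIMULATION OPTIMIZATION ON LARGE FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the Pareto set of $r$ independently simulated systems with two dependent objectives under a fixed budget. The allocation that maximizes the decay rate of the misclassification probability depends on the unknown output distributions. We give a condition under which a sequential procedure attains this rate, up to a factor $1-\varepsilon$, without knowing them. We assume sub-Gaussian outputs with known bounds on scale and conditioning. We also assume the problem is *diffuse*: the reciprocal of the optimal rate is much larger than $r+\delta^{-2}\log^5r$, where $\delta$ is the smallest gap. The condition is that deleting up to a large constant times $\log r$ systems barely lowers the optimal rate. This threshold is sharp in the worst case. On large diffuse problems that withstand $m$ deletions, the fraction of the optimal rate that can be guaranteed has order $\min\{1,(m+1)/\log r\}$, and it cannot exceed one.

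## 1 INTRODUCTION

Ranking and selection (R&S) asks how to divide a simulation budget among finitely many systems in order to identify the best ones. For one objective, Glynn and Juneja (2004) find the fixed proportions under which the probability of error decays fastest. For several objectives the target is the Pareto set, and Lee et al. (2010) give a heuristic allocation. Hunter and Feldman (2015) derive the optimal proportions for two dependent objectives as the solution of a concave program, their Problem $Q$. The SCORE allocations of Pasupathy et al. (2014), Feldman and Hunter (2018) and Applegate et al. (2020) approximate such programs when there are many systems.

All of these laws depend on the distributions being simulated. Estimates are substituted in practice, but convergence to the optimal proportions does not imply the optimal rate (Glynn and Juneja 2011; see also Li and Wan 2026). With one objective, every procedure loses a factor of order $\log r$ on some problem (Carpentier and Locatelli 2016; see also Degenne 2023), and no procedure matches the optimal rate everywhere once $r\ge3$ (Goldberger 2026). For Pareto sets, the closest work is that of Kone, Kaufmann, and Richert (2024). Their elimination procedures guarantee a gap-based rate divided by $\log r$, and a procedure tuned with the true difficulty avoids the logarithm. These guarantees neither have the sharp constant nor exploit dependence between objectives. Sharp results are available when the confidence level is fixed instead of the budget (Kone, Jourdan, and Kaufmann 2024).

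We show that on diffuse problems the worst-case loss is governed by how many systems must be *deleted* to make the problem harder. Let $1/H$ be the optimal rate, and let $1/H_m$ be the smallest optimal rate after at most $m$ deletions. Under the assumptions of Section 1.2, Theorem 1 gives one procedure whose rate, for every problem and every $m$, is at least
$$
(1-\varepsilon)\,\frac{\min\{1,\ (m+1)/(C\log r)\}}{\max\{H_m,\ C(r+\delta^{-2}\log^5 r)\}}. \tag{1}
$$
Here $C$ depends only on $\varepsilon$ and a conditioning bound. The procedure knows neither the means, nor the distributional family, nor the dependence between objectives. Theorem 2 shows that neither the leading constant nor the order of the numerator can be improved. A front with many Pareto systems can lose a few of them with little effect, and Proposition 1 verifies the resulting condition in a SCORE regime with a growing front.

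The screening stage below builds on sequential halving (Karnin, Koren, and Somekh 2013) and on Pareto elimination (Auer et al. 2016; Kone, Kaufmann, and Richert 2024). The allocation stage solves a localized form of Problem $Q$. The multiscale lower bound adapts the construction of Carpentier and Locatelli (2016).

### 1.1 Problem Statement

There are $r\ge2$ systems with unknown means $\mu_i=(g_i,h_i)$, and both objectives are minimized. Let $\mathcal P(\mu)$ be the set of non-dominated systems. A procedure takes at most $n$ replications, chosen adaptively, and returns a set. Misclassification (MC) occurs if this set is not $\mathcal P(\mu)$. The rate of the procedure is
$$\zeta=\liminf_{n\to\infty}-\tfrac1n\log P\{\mathrm{MC}\}.$$

Let $I_i$ be the Cramér rate function of the centered output of system $i$. Call weights $w\in[0,\infty)^r$ *sufficient* for $\mu$ if
$$\textstyle\sum_i w_iI_i(u_i)\ge1\quad\text{whenever}\quad\mathcal P(\mu+u)\ne\mathcal P(\mu).$$
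Let $H=H(\mu)$ be the infimum of $\sum_iw_i$ over sufficient weights. By homogeneity, $1/H$ is the supremum over proportions $\alpha$ of $\inf\{\sum_i\alpha_iI_i(u_i):\mathcal P(\mu+u)\neq\mathcal P(\mu)\}$. Under the assumptions of Hunter and Feldman (2015), this is the optimal value of Problem $Q$.

Write $\mu_{-B}$ for the problem with the systems in $B$ deleted, and define
$$H_m=\max_{|B|\le m}H(\mu_{-B})\in(0,\infty].$$

For $u\in\mathbb R^2$, let $\min u$ be its smaller coordinate, $|u|$ its maximum norm and $\|u\|$ its Euclidean norm. Vector inequalities hold coordinatewise, and $\mathbf 1=(1,1)$. The *depth* of system $i$ is $\max_k\min(\mu_i-\mu_k)\ge 0$, and this maximum is attained by a Pareto system. The *gap* $\delta_i$ of a dominated system is its depth. For a Pareto system,
$$\delta_i=\min_{k\in\mathcal P(\mu),\,k\ne i}\min\{|g_i-g_k|,|h_i-h_k|\}.$$
Put $\delta=\min_i\delta_i$. We ask when a procedure that does not know the problem can have $\zeta$ close to $1/H$.

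### 1.2 Assumptions

**Assumption 1** All replications are independent, and those of system $i$ are copies of a random vector $X_i$ with mean $\mu_i$.

The two coordinates of $X_i$ may be dependent.

**Assumption 2** The smallest gap $\delta$ is positive.

**Assumption 3** For all $i$ and $\theta$, $\psi_i(\theta):=\log \mathrm E\,e^{\langle\theta,X_i-\mu_i\rangle}\le\|\theta\|^2/2$. The covariance matrix $\Sigma_i$ has eigenvalues in $[1/\kappa,1]$ for a known $\kappa\ge1$.

Any known sub-Gaussian scale reduces to this one by a change of units. The *known normal case* is the special case in which the outputs are normal and the $\Sigma_i$ are given. In Sections 2 and 3, constants and $O(\cdot)$ terms depend only on $\varepsilon$ and $\kappa$.

## 2 A SEQUENTIAL SAMPLING PROCEDURE

The procedure first screens the systems with a small part of the budget. It then spends most of the budget testing the conclusions of the screening. Finally, it repairs the few conclusions that fail their tests.

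Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,1/20)$ so small that $18\kappa\sqrt\eta<1$ and
$$(1-\eta)^2(1-6\eta)\ge(1-\varepsilon/2)\beta,\qquad\text{where }\beta=(1-18\kappa\sqrt\eta)^{-2}+65\eta .$$
Set
$$R=4\sqrt\kappa,\quad \gamma=\frac1{108\kappa R^2},\quad \nu=2\Big\lceil \frac{2R}\eta\Big\rceil,\quad L=\lceil\log_2r\rceil,\quad M=\Big\lceil\frac{8L}{\gamma\eta^3}\Big\rceil .$$
Let $a=KL^4$ and $J=K'L^5$, where $K$ and then $K'$ are sufficiently large constants.

Every batch below consists of fresh replications. If a step is impossible or would exceed a stated limit, the procedure stops and returns an arbitrary set.

First compute a sample covariance matrix for each system from $\lceil\eta n/r\rceil$ replications. Clip its eigenvalues to $[1/\kappa,1]$ to obtain $\hat\Sigma_i$. In the known normal case take $\hat\Sigma_i=\Sigma_i$. Define
$$q_i(u)=\tfrac12u^\top\hat\Sigma_i^{-1}u,\qquad\text{so that}\qquad |u|^2/2\le q_i(u)\le\kappa|u|^2 .$$

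### 2.1 Screening

Initially all systems are active. Phase $t=1,2,\ldots$ is run as long as $a_t:=r/2^{t-1}\ge a$, and it begins with at most $a_t$ active systems. A phase may create *anchors*, which are permanent points intended as upper bounds on particular means. An estimate or anchor is *owned* by the system to which it refers.

1. Sample each active system $N_t=\lceil\eta n/(La_t)\rceil$ times, obtaining the sample mean $x_i$.

2. The *pool* consists of the estimates of the active systems and all existing anchors. For active $j$, let $d_j=\max_p\min(x_j-p)$, where $p$ ranges over the pool. Given a threshold $\Delta$, call $j$ *rejected* if $d_j\ge\Delta$ and a *survivor* otherwise. A survivor is *accepted* if $d_j<\Delta/4$ and its estimate differs from that of every other survivor by more than $R\Delta$ in both objectives. Choose the largest $\Delta\in\{2^k:k\in\mathbb Z\}$ that leaves at most $a_t/2$ unaccepted survivors and, if $t>1$, does not exceed the previous phase's threshold.

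3. For each active $j$, put $s_j=\max\{d_j,\Delta\}$. In each objective, cover the values within $Rs_j$ of $x_j$ by $\nu/2$ intervals of length $\eta s_j$. For each interval, consider the pool points other than $x_j$ whose value lies in it, and select one with the smallest value of the other objective, if there are any. The selected points are the *representatives* of $j$.

4. Call an estimate $x_k$ *popular* if it represents more than $\nu M^2$ systems. For each popular estimate, take $MN_t$ replications of its owner, with sample mean $z_k$. Set aside and deactivate every such $k$ with $|z_k-x_k|>2\eta\Delta$. If any system is set aside, return to step 2, allowing at most $M$ passes in the phase.

5. Otherwise, create the anchor $z_k+\eta\Delta\mathbf 1$ for each popular $x_k$. Deactivate the rejected and accepted systems, and end the phase.

The *witnesses* of $j$ are its representatives in the last pass, with each popular estimate replaced by its new anchor. A witness that is an estimate is called *mobile*. We will use the following property:
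$$
\text{if a pool point }p\ne x_j\text{ satisfies }p\le x_j+Rs_j\mathbf 1,\text{ then }j\text{ has a witness }p'\le p+4\eta s_j\mathbf 1. \tag{2}
$$
Indeed, $\min(x_j-p)\le s_j$, so one coordinate of $p$ lies in an interval of step 3. The representative for that interval is at most $p+\eta s_j\mathbf 1$. Replacement by an anchor adds at most $3\eta\Delta\mathbf 1$.

### 2.2 Allocation and Testing

Let $\bar\Delta$ be the last threshold. List the accepted systems in increasing order of their last estimates of $g$, and call consecutive entries a *link*. A link is *usable* if, along it, the estimate of $g$ increases and that of $h$ decreases, each by at least $\bar\Delta$.

For a rejected system $j$, retain $x_j$, $d_j$ and its witnesses from the phase of rejection. Let $S_j$ consist of $j$ and the owners of its mobile witnesses, so that $|S_j|\le\nu+1$. Given displacements $(u_i)_{i\in S_j}$, put $u_p=u_k$ for a mobile witness $p$ owned by $k$, and $u_p=0$ for an anchor.

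**Problem $\hat Q$:** Minimize $\sum_iw_i$ over $w\ge0$ subject to the following constraints.

- For each rejected $j$,
$$\textstyle\sum_{i\in S_j}w_iq_i(u_i)\ge1\quad\text{whenever }\min(x_j+u_j-p-u_p)\le2\eta d_j\text{ for all witnesses }p\text{ of }j. \tag{3}$$
- For each usable link $(i,k)$ and each objective,
$$2(v_i/w_i+v_k/w_k)\le(1-\eta)^2D^2, \tag{4}$$
where $D$ is the estimated difference and $v_i,v_k$ are the corresponding diagonal entries of $\hat\Sigma_i,\hat\Sigma_k$.

This is a convex program, and each constraint involves a bounded number of systems. If there are no constraints, skip this stage.

Given a solution $w$, put $A=(1-6\eta)n/\sum_iw_i$ and $b=(1-\eta)^2A$. Take a *main batch* of $n_i=\lceil Aw_i+\eta n/r\rceil$ replications from each system, with sample mean $y_i$. For a witness $p$, put $y_p=y_k$ if $p$ is mobile with owner $k$, and $y_p=p$ otherwise.

A rejected system $j$ *passes* if $\sum_{i\in S_j}n_iq_i(u_i)\ge b$ whenever $\min(y_j+u_j-y_p-u_p)\le0$ for all of its witnesses. A link *passes* if it is usable and, in both objectives, its $y$-difference has the predicted sign and size at least $\sqrt{2b(v_i/n_i+v_k/n_k)}$. All other rejected systems and links *fail*.

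### 2.3 Repair

Let $E$ contain the systems that were set aside, those still active, the rejected systems that fail, and the $M$ list entries on each side of every failed link. Let $\mathcal L$ be the rest of the accepted list.

Evaluate each system in $E$ with a batch of $\lceil\eta n/J\rceil$ replications, and order $E$ in each objective by these estimates. For each member of $E$ and each objective, find its position in $\mathcal L$ by binary search. Evaluate each entry visited with one batch of the same size, and reuse that estimate on later visits. At most $J$ systems may be evaluated.

Return the members of $E\cup\mathcal L$ that were not declared worse than another member in both objectives. Two members of $\mathcal L$ are never compared.

For $n\ge7r/\eta$ the procedure respects the budget. Each pass has at most $a_t/M^2$ popular estimates, so screening uses at most $2\eta n+4r$ replications. All stages together use at most $(1-\eta)n+7r$. There are at most $6r$ batches after covariance estimation.

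## 3 RATE DERIVATION

Consider a batch of size $N$ from system $i$ whose sample mean has error $u$. Define its *energy* as $Nq_i(u)$ for a main batch and as $N\|u\|^2/2$ for a screening or repair batch. We first show that misclassification requires a large total energy, and then bound the probability of that event.

In Sections 3.1–3.3, sufficiency refers to $q_i$ in place of $I_i$. We write $H^q_m$ for the corresponding version of $H_m$.

**Lemma 1** Let $w$ be sufficient for a problem with means $\mu$ and gaps $\delta_i$.

(a) $w_i\ge1/(\kappa\delta_i^2)$ for every $i$.

(b) If two Pareto systems $i,k$ differ by $D$ in an objective, then $2(v_i/w_i+v_k/w_k)\le D^2$.

(c) If $\ell$ is Pareto, $k\ne\ell$ and $\mu_k\le\mu_\ell+s\mathbf 1$, then $\delta_k\le s$.

*Proof.* (a) Moving $i$ alone by slightly more than $\delta_i$ in the maximum norm can change the Pareto set.

(b) The least cost of equalizing the objective is $D^2/\{2(v_i/w_i+v_k/w_k)\}$. After this move, and an arbitrarily small further one if needed, one of the two systems dominates the other.

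(c) If $k$ is Pareto, some coordinate of $\mu_k-\mu_\ell$ lies in $[0,s]$. If $k$ had depth greater than $s$, the system attaining that depth would dominate $\ell$. ∎

Fix an integer $m\ge0$ and a finite number
$$\bar H\ge\max\{H_m^q,\ 8J/(\eta\delta^2)\}.$$
Put $c=(1-\varepsilon/2)\min\{1,(m+1)/M\}\,n/\bar H$. **Throughout Sections 3.1–3.3, we consider a run whose total energy is less than $c$.**

### 3.1 Behavior of the Screening Stage

Let $\Delta_t^*$ be the largest integer power of two whose square is at most $\gamma a_t/\bar H$. Let $B$ be the set of systems for which $|x_i-\mu_i|>\eta\Delta_t^*$ in some phase $t$. Such an error has energy greater than
$$N_t(\eta\Delta_t^*)^2/2\ge\gamma\eta^3n/(8L\bar H)\ge n/(M\bar H).$$
Hence $|B|<\min\{M,m+1\}$. By the same calculation, every $z_k$ computed in phase $t$ is within $\eta\Delta_t^*$ of $\mu_k$.

We compare the run with the reduced problem $\mu^\circ=\mu_{-B}$. It has sufficient weights $w^\circ$ with $\sum_iw_i^\circ\le\bar H$. Denote its Pareto set, depths and gaps by $\mathcal P^\circ$, $d_j^\circ$ and $\delta_j^\circ$.

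Call a system *dirty* if it belongs to $B$ or if, in some completed phase, it has a mobile witness owned by a member of $B$. Call all other systems *clean*. Mobile witnesses are not popular, so there are at most $M+\nu M^3L=O(L^4)$ dirty systems. Members of $B$ own at most $2ML$ pool points during the run.

For $j\notin B$, define the set of Pareto systems relevant to $j$ as
$$\mathcal N(j)=\{\ell\in\mathcal P^\circ:\mu_\ell\le\mu_j+\sqrt{2\kappa}\,d_j^\circ\mathbf 1\}.$$
It contains a system attaining the depth $d_j^\circ$. The following Lemma 2 shows that screening never loses the information carried by these systems.

**Lemma 2** The following hold in every pass of every phase $t$.

(a) Suppose $j$ is clean and active, and $\ell\in\mathcal N(j)$. Then either $\ell$ is active, or an anchor owned by a member of $B$ is at most $\mu_\ell-\frac12\Delta'\mathbf 1$, where $\Delta'$ is the previous phase's threshold.

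(b) The threshold $\Delta$ exists and satisfies $\Delta\ge\Delta_t^*$.

(c) Only members of $B$ are set aside, and every anchor is at least the mean of its owner.

*Proof.* We use induction over phases and passes. Part (a) is immediate in phase 1. Part (c) follows from (b) and the accuracy of the $z_k$. Since $|B|<M$, it implies that $M$ passes suffice.

We record two consequences of the induction hypothesis, valid for any $\Delta\ge\Delta_t^*$. By (a),
$$d_j^\circ\le d_j+2\eta\Delta\qquad\text{for every clean active }j. \tag{5}$$
Also, a pool point $p$ with owner $k\notin B$ satisfies $\mu_k\le p+\eta\Delta\mathbf 1$. Therefore
$$\text{if }\ell\in\mathcal P^\circ\text{ and }p<\mu_\ell-\eta\Delta\mathbf 1,\text{ then the owner of }p\text{ is in }B. \tag{6}$$

*Proof of (b).* We count the unaccepted survivors at the threshold $\Delta=\Delta_t^*$. Let $F=\{i\notin B:\delta_i^\circ\le3R\Delta\}$. By Lemma 1(a),
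$$|F|\le9\kappa R^2\Delta^2\bar H\le a_t/12.$$
By (5), every clean survivor outside $\mathcal P^\circ$ is in $F$. Call the clean survivors outside $F$ *isolated*. They belong to $\mathcal P^\circ$, and their estimates differ pairwise by more than $2R\Delta$ in both objectives.

An isolated system $j$ can fail to be accepted in two ways.

- It is within $R\Delta$, in some objective, of a survivor that is dirty or in $F$.
- It has $\Delta/4\le d_j<\Delta$. It is then within $\Delta$, in some objective, of the pool point attaining $d_j$. By (6), that point is owned by a member of $B$.

Each such survivor or pool point accounts for at most two isolated systems. The number of unaccepted survivors is thus at most $3|F|+O(L^4)$. This is at most $a_t/2$ when $K$ is large.

So $\Delta_t^*$ is admissible, since for $t>1$ we also have $\Delta_t^*\le\Delta_{t-1}^*\le\Delta'$. A largest admissible threshold exists in phase 1 as well. There, more than $r/2$ systems are active, and at very large thresholds all are unaccepted survivors.

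*Proof of (a) for the next phase.* Let $j$ be a clean survivor of the last pass, and let $\ell\in\mathcal N(j)\setminus\{j\}$ be active in that pass. Then $s_j=\Delta$, and $d_j^\circ\le2\Delta$ by (5). Hence
$$x_\ell\le x_j+(2\sqrt{2\kappa}+2\eta)\Delta\mathbf 1\le x_j+R\Delta\mathbf 1.$$
If $\ell$ were accepted, then $x_\ell<x_j-R\Delta\mathbf 1$, contradicting $d_j<\Delta$.

If $\ell$ is rejected, some pool point satisfies $p\le x_\ell-\Delta\mathbf 1$, and $p\ne x_j$ by (6). As in the proof of (2), $j$ has a representative that is at most $\mu_\ell-(1-2\eta)\Delta\mathbf 1$. By (6) its owner is in $B$. Since $j$ is clean, the corresponding witness is an anchor. This anchor is at most $\mu_\ell-(1-5\eta)\Delta\mathbf 1$, as required.

Anchors persist and thresholds do not increase, which completes the induction. ∎

Say that $i$ *precedes* $k$ if $g_i<g_k$ and $h_i>h_k$. This relation is transitive.

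**Lemma 3** (a) Of two accepted systems outside $B$, the one listed first precedes the other. If they form a link, the link is usable, and each true difference lies between $1-\eta$ and $1+\eta$ times the estimated one.

(b) Every clean accepted system belongs to $\mathcal P^\circ$.

*Proof.* (a) Consider the phase in which the earlier of the two acceptances occurs, with threshold $\Delta$. Both systems are survivors, and their estimates differ by more than $R\Delta$ in both objectives. The two differences must therefore have opposite signs. All estimates of these systems from that phase onward have error at most $\eta\Delta$. The final estimated differences thus exceed $(R-4\eta)\Delta\ge2\Delta$ in size and are within $2\eta\Delta$ of the true ones.

(b) Suppose a clean $j\notin\mathcal P^\circ$ is accepted at threshold $\Delta$, and let $\ell\in\mathcal N(j)$ dominate it. If $\ell$ is inactive, Lemma 2(a) gives $d_j\ge(1/2-\eta)\Delta$. If $\ell$ is rejected in this phase, then $d_j\ge(1-2\eta)\Delta$. If $\ell$ is a survivor, the separation required for acceptance gives $d_j>R\Delta$. Each case contradicts $d_j<\Delta/4$. ∎

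### 3.2 The Value of Problem $\hat Q$

Problem $\hat Q$ is built from estimates, some of which are wrong. The following Lemma 4 shows that its value is nevertheless at most slightly larger than $\bar H$.

**Lemma 4** The optimal value of Problem $\hat Q$ is at most $\beta\bar H$.

*Proof.* Start with the weights $(1-18\kappa\sqrt\eta)^{-2}w^\circ$. We add at most $65\eta\bar H$ to obtain a feasible point. Adding weight never violates a constraint.

Consider a rejected system $j$, and write $d=d_j\ge\Delta$. By (2), it has a witness $p\le x_j-(1-4\eta)d\mathbf 1$. Every $u$ in (3) therefore has $|u_j|+|u_p|\ge d/2$. So (3) holds once we add $32/d^2$ to the weight of $j$ and, if $p$ is mobile, to that of its owner. We call this the *crude addition*. It costs at most $64/d^2$.

*Case 1: $j$ is dirty.* Make the crude addition. The total cost is $O(L^4)/\bar\Delta^2$.

*Case 2: $j$ is clean and $w_j^\circ d^2\ge1/\eta$.* Make the crude addition. The total cost is at most $64\eta\bar H$.

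*Case 3: $j$ is clean, $w_j^\circ d^2<1/\eta$ and $j\in\mathcal P^\circ$.* Again make the crude addition. By Lemma 1(a), $\delta_j^\circ>d\sqrt{\eta/\kappa}$. By (6), the pool point attaining $d_j$ is owned by a member of $B$.

Fix that point, the objective in which $d_j$ is attained, and a range $D\le d_j<2D$. The true values of all such systems in this objective lie in an interval of length $2D$. They are more than $D\sqrt{\eta/\kappa}$ apart, so there are $O(1)$ of them. Summing over $D=\bar\Delta,2\bar\Delta,4\bar\Delta,\ldots$ and over the at most $2ML$ points gives a total cost of $O(L^2)/\bar\Delta^2$.

*Case 4: $j$ is clean, $w_j^\circ d^2<1/\eta$ and $j\notin\mathcal P^\circ$.* We show that no addition is needed. Since $j$ is clean, $S_j\cap B=\emptyset$.

Take $u$ as in (3) and extend it by zero outside $S_j$. We may assume $\sum_iw_i^\circ q_i(u_i)\le1$. Then Lemma 1(a) gives
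$$|u_i|\le\sqrt{2\kappa}\,\delta_i^\circ. \tag{7}$$
Let $u'$ agree with $u$, except that $u_j'=u_j-18\sqrt\kappa\,\eta d\mathbf 1$. We claim that no $\ell\in\mathcal P^\circ$ dominates $j$ in $\mu^\circ+u'$.

If $\ell\in S_j$, the condition in (3) gives $\min(\mu_j+u_j-\mu_\ell-u_\ell)\le4\eta d$, and the claim follows.

Suppose instead that $\ell\notin S_j$ and $\mu_\ell\le\mu_j+u_j'$. By (7), $\ell\in\mathcal N(j)$. Lemma 2(a) supplies a pool point $p\ne x_j$ with $p\le\mu_\ell+\eta d\mathbf 1$. By (5), $d_j^\circ\le2d$, and so $p\le x_j+Rd\mathbf 1$. By (2), $j$ has a witness $p'\le\mu_\ell+5\eta d\mathbf 1$.

If $p'$ is an anchor, then $u_{p'}=0$. If it is mobile with owner $k$, then $k\ne\ell$ and $\mu_k\le\mu_\ell+6\eta d\mathbf 1$. Lemma 1(c) and (7) then give $|u_{p'}|\le6\sqrt{2\kappa}\,\eta d$. In either case,
$$\min(x_j+u_j-p'-u_{p'})\ge(18\sqrt\kappa-6-6\sqrt{2\kappa})\eta d>2\eta d.$$
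This contradicts the choice of $u$ and proves the claim.

The claim implies $\mathcal P(\mu^\circ+u')\ne\mathcal P^\circ$, so $\sum_iw_i^\circ q_i(u_i')\ge1$. By the triangle inequality,
$$\Big(\sum_iw_i^\circ q_i(u_i)\Big)^{1/2}\ge1-18\kappa\eta d\sqrt{w_j^\circ}\ge1-18\kappa\sqrt\eta .$$
Thus the starting weights satisfy (3).

*Links.* If both ends of a link are clean, Lemmas 3 and 1(b) show that $\{(1+\eta)/(1-\eta)\}^2w^\circ$ satisfies (4). The starting weights are larger. For each other usable link, add $8/\bar\Delta^2$ at both ends. This ensures (4) at a total cost of $O(L^4)/\bar\Delta^2$.

Finally, $\bar\Delta^2\ge\gamma KL^4/(4\bar H)$ by Lemma 2(b). For large $K$, all additions outside Case 2 therefore total at most $\eta\bar H$. ∎

### 3.3 The Misclassification Event

**Lemma 5** On a run with total energy less than $c$, the procedure returns $\mathcal P(\mu)$.

*Proof.* By Lemma 4 and the choice of $\eta$, we have $c\le b\le A$.

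*Conclusions that pass are true.* If a rejected system $j$ is in fact Pareto, then $u=\mu-y$ satisfies the condition in its test, by Lemma 2(c). Passing would then require energy at least $b$.

For a link $(i,k)$, put $V=v_i/n_i+v_k/n_k$, and let $e_i,e_k$ be the energies of the two main batches. By the Cauchy–Schwarz inequality, the error in the $y$-difference is at most
$$\sqrt{2V(e_i+e_k)}<\sqrt{2bV}. \tag{8}$$
So if the link passes, $i$ precedes $k$.

*Few conclusions fail.* Call a system *quiet* if it is outside $B$ and its main batch has energy at most $\eta^2A/(\nu+1)$. At most $M+(\nu+1)/\eta^2=O(L)$ systems are not quiet.

Suppose all members of $S_j$ are quiet, and let $u$ satisfy the condition in the test of $j$. Then $u+y-\mu$ satisfies the condition in (3), because each screening estimate involved has error at most $\eta d_j$. Since $n_i\ge Aw_i$, the triangle inequality gives
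$$\Big(\sum_{i\in S_j}n_iq_i(u_i)\Big)^{1/2}\ge\sqrt A-\eta\sqrt A=\sqrt b .$$
Thus $j$ passes.

For a link with quiet ends, Lemma 3(a) and (4) show that each true difference is at least $\sqrt{2AV}$. The left side of (8) is at most $\eta\sqrt{2AV}$, so the link passes.

Each system belongs to at most $1+\nu M^2L$ of the sets $S_j$. Hence $O(L^4)$ rejected systems and $O(L)$ links fail. Fewer than $M$ systems were set aside, and fewer than $a$ remain active. Consequently $|E|=O(L^4)$, and the repair stage evaluates at most $J$ systems when $K'$ is large.

*The list $\mathcal L$ is correctly ordered.* Let $i$ come before $k$ in $\mathcal L$. If no failed link lies between them, then $i$ precedes $k$. Otherwise, since $|B|<M$, there is an entry $i'\notin B$ among the $M$ entries just before the first such link. Likewise there is an entry $k'\notin B$ among the $M$ entries just after the last one. Passing links show that $i$ precedes $i'$ and that $k'$ precedes $k$. By Lemma 3(a), $i'$ precedes $k'$.

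*The repair succeeds.* Each repair estimate has error less than $\sqrt{2cJ/(\eta n)}\le\delta/2$. A binary search ends between entries whose estimates bracket that of the inserted system, with only one such entry at an end of the list. Since $\mathcal L$ is correctly ordered, every declared comparison is correct whenever the true difference is at least $\delta$.

All systems outside $E\cup\mathcal L$ passed their tests and are dominated. If $i$ is Pareto, every other system is worse than $i$ by at least $\delta$ in some objective, so $i$ is returned. If $i\in E\cup\mathcal L$ is dominated, some Pareto system $k$ has $\mu_k\le\mu_i-\delta\mathbf 1$. The two cannot both lie in $\mathcal L$. They are therefore compared, and $i$ is discarded. ∎

### 3.4 Rate of Decay of $P\{\mathrm{MC}\}$

It remains to pass from the quadratic forms $q_i$ to the unknown distributions.

**Lemma 6** For each $\xi\in(0,1/4)$, there are positive constants $\xi',G,W$, depending only on $\xi$ and $\kappa$, such that the following hold whenever $\|\hat\Sigma_i-\Sigma_i\|\le\xi'$ for all $i$.

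(a) Each of $H_m$ and $H_m^q$ is at most $1+\xi$ times the other, plus $Wr$.

(b) Given the past, the energy $e$ of a batch of size $N$ satisfies $P\{e\ge x\}\le Ge^{-(1-\xi)x}$. For a main batch, this is asserted only for $x\le N/W$.

In the known normal case, $H_m^q=H_m$ and (b) holds for all $x$.

*Proof.* Assumption 3 bounds $\mathrm E[\|X_i-\mu_i\|^3e^{\|X_i-\mu_i\|}]$ by an absolute constant. Hence
$$\psi_i(\theta)=\tfrac12\theta^\top\Sigma_i\theta+O(\|\theta\|^3)\qquad(\|\theta\|\le1),$$
uniformly over the distributions allowed. By concavity, the supremum defining $I_i(u)$ is attained at small $\theta$ when $u$ is small. So for small $\xi'$ there is a radius $u_0>0$ such that $I_i$ and $q_i$ agree within a factor $1+\xi$ on $|u|\le u_0$. Both are at least $|u|^2/2$ everywhere. If $w$ is sufficient for one family of functions, then $(1+\xi)w_i+2/u_0^2$ is therefore sufficient for the other. This proves (a).

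For (b), consider a main batch with error $u$. Approximate the ellipse $\{q_i=x/N\}$ by an inscribed polygon. The event $e\ge x$ implies
$$\langle v,u\rangle\ge(1-\xi/4)\sqrt{2x/N}$$
for one of $G$ fixed vectors $v$ with $v^\top\hat\Sigma_iv=1$. Apply Chernoff's bound with $\theta=v\sqrt{2x/N}$. For $x\le N/W$, with $W$ large and $\xi'$ small, we have $N\psi_i(\theta)\le(1+\xi/2)x$. The resulting exponent is at least $(1-\xi)x$.

For the other batches, use a circle and Assumption 3. In the known normal case the expansion of $\psi_i$ is exact. ∎

**Theorem 1** For every $\varepsilon\in(0,1)$ and $\kappa\ge1$, there is a constant $C$ with the following property. Under Assumptions 1–3, for every $r\ge2$, every integer $m\ge0$ and every budget $n\ge Cr$, the procedure of Section 2 satisfies
$$
P\{\mathrm{MC}\}\le C^re^{-nz},\qquad z=(1-\varepsilon)\,\frac{\min\{1,\ (m+1)/(C\log r)\}}{\max\{H_m,\ C(r+\delta^{-2}\log^5r)\}} .
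$$
In particular, $\zeta\ge z$. In the known normal case, the summand $r$ in the denominator may be omitted.

*Proof.* Let $H'$ be the denominator of $z$, which we may assume is finite. Take $\xi=\varepsilon/8$ and $\bar H=(1+2\xi)H'$.

By Bernstein's inequality for sub-exponential variables, the hypothesis of Lemma 6 fails with probability at most $O(r)e^{-c_0n/r}$, for a constant $c_0>0$. Here we use that clipping the eigenvalues does not increase the Frobenius error. For large $C$ we have $c_0/r\ge z$.

Suppose that hypothesis holds. For large $C$, Lemma 6(a) shows that $\bar H$ meets the requirements stated after Lemma 1. Moreover, every main batch has size at least $\eta n/r\ge Wc$. By Lemma 6(b), each batch then satisfies
$$\mathrm E\big[\exp\{(1-2\xi)\min(e,c)\}\mid\text{past}\big]\le1+G/\xi .$$
By Lemma 5, misclassification requires $\sum\min(e,c)\ge c$, where the sum is over at most $6r$ batches. This event has probability at most $(1+G/\xi)^{6r}e^{-(1-2\xi)c}$.

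Finally, $(1-2\xi)c\ge nz$ for large $C$, because $M=O(\log r)$ and $(1-2\xi)(1-\varepsilon/2)/(1+2\xi)\ge1-\varepsilon$. In the known normal case, none of these steps requires $H'\ge Cr$. ∎

The procedure does not use $m$, so the bound holds for all $m$ simultaneously.

## 4 OPTIMALITY OF THE ALLOCATION STRATEGY

Consider a sequence of problems with $r\to\infty$ and fixed $\kappa$. Call it *diffuse* if
$$r+\delta^{-2}\log^5r=o(H).$$
The first term requires the relevant gaps to be small compared with the noise. The second requires that no single comparison account for much of the difficulty. For integers $m=m_r$, call the sequence *$m$-stable* if $H_m/H\to1$.

**Corollary 1** Under Assumptions 1–3, on every diffuse $m$-stable sequence the procedure satisfies
$$\zeta H\ge(1-\varepsilon-o(1))\min\{1,\ (m+1)/(C\log r)\}.$$
In particular, $\liminf\zeta H\ge1-\varepsilon$ if $m\ge C\log r$. In the known normal case, diffuseness may be weakened to $\delta^{-2}\log^5r=o(H)$.

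### 4.1 Problems with a Fine Pareto Front

SCORE allocations are designed for many dominated systems lying well behind the front. The following Proposition 1 shows that such problems are stable when the front is finely divided.

**Proposition 1** In the known normal case, suppose the means lie in a fixed bounded set and every dominated system has depth at least a fixed $d_0>0$. Suppose that consecutive members of the Pareto set, which has size $p$, differ by between $c_1/p$ and $c_2/p$ in each objective, for fixed $c_1,c_2>0$. If $p/\log r\to\infty$ and $p^3=o(r)$, then the procedure satisfies $\liminf\zeta H\ge1-\varepsilon$.

*Proof.* For each dominated $j$, define its score
$$\sigma_j=\inf\{q_j(u):\text{no Pareto }\ell\text{ has }\mu_\ell\le\mu_j+u\}.$$
The scores are bounded above and away from zero. Sufficient weights have $w_j\ge1/\sigma_j$. Hence $H\ge\sum_j1/\sigma_j$, which has order $r$. Since $\delta^{-2}=O(p^2)$, we have $\delta^{-2}\log^5r=o(H)$.

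Now delete at most $m=\lceil C\log r\rceil$ systems, and put $\tau=c_2(m+1)/p\to0$. Give each remaining Pareto system the weight $8p^2/c_1^2$. Give each remaining dominated $j$ the weight $(\sqrt{\sigma_j}-\sqrt\kappa\,\tau)^{-2}$.

Consider a displacement $u$ of weighted cost less than one. The remaining Pareto systems move by less than $c_1/(2p)$, so they stay mutually non-dominated. Every original Pareto mean is within distance less than $\tau$ of one of their displaced means. Also $q_j(u_j-\tau\mathbf 1)<\sigma_j$, so each $j$ is still dominated by one of them. The weights are therefore sufficient, and
$$H_m\le(1+o(1))\sum_j1/\sigma_j+O(p^3)\le(1+o(1))H.$$
Corollary 1 applies. ∎

### 4.2 Limits on Every Procedure

The following Theorem 2 shows that the constant one and the threshold $\log r$ are both sharp, even when the covariances are known.

**Theorem 2** Let the outputs be normal with known identity covariance, and fix any procedure for each $r$.

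(a) There is a diffuse sequence of problems, $m$-stable for every choice of $m=m_r$, on which $\limsup\zeta H\le1$.

(b) If $0\le m_r\le\log r$, there is a diffuse $m_r$-stable sequence on which $\zeta H\le C_0(m_r+1)/\log r$ for all large $r$. Here $C_0$ is an absolute constant.

*Proof.* We use the following consequence of the change-of-measure inequality of Kaufmann, Cappé, and Garivier (2016, Lemma 1). For any means $\lambda,\mu$ and any event $\mathcal E$ determined by the run,
$$
\sum_i\mathrm E_\lambda[T_i]\,\|\lambda_i-\mu_i\|^2/2\ \ge\ P_\lambda(\mathcal E)\log\frac1{P_\mu(\mathcal E)}-\log2, \tag{9}
$$
where $T_i$ counts the replications of system $i$. We always take $\mathcal E$ to be the event that the output differs from $\mathcal P(\mu)$.

All means below are understood to be multiplied by $1/r$. This multiplies $H$, $H_m$ and $\delta^{-2}$ by $r^2$, and squared distances by $r^{-2}$. It ensures $r=o(H)$ and cancels in the bounds on $\zeta H$, so we suppress it.

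*(a)* Let $\lambda$ consist of $p=\lfloor r/2\rfloor$ pairs, with pair $k$ at
$$(100k,-100k)\quad\text{and}\quad(100k+1,-100k+25).$$
If $r$ is odd, add the first member of pair $p+1$. Put $s=r^{-1/4}$. A *reversal* of $\lambda$ moves the $g$-coordinates of one pair toward and past each other by a total of $1+s$. Both members of that pair become Pareto, with gap $s$.

For $\lambda$ or any reversal, give weight $4/s^2$ to the members of the reversed pair and weight $4$ to all other systems. A displacement of cost less than one changes no coordinate ordering. These weights are therefore sufficient after any deletions, and $H_m\le4r+8\sqrt r$ for all $m$.

Conversely, the weights $w,w'$ of an unmodified pair must satisfy $ww'/\{2(w+w')\}\ge1$, which forces $w+w'\ge8$. Thus $H\ge8(p-1)$. All these problems are diffuse and stable.

If $\zeta=0$ at $\lambda$, choose $\lambda$. Otherwise, the output under $\lambda$ equals $\mathcal P(\lambda)$ with probability tending to one. Pass to a subsequence of budgets along which the expected sampling proportions under $\lambda$ converge. Some pair has limiting proportions with $\alpha+\alpha'\le1/p$.

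Reverse this pair, splitting the shift optimally between its members. The left side of (9), divided by $n$, then has limit at most $(1+s)^2/(8p)$. Since $P_\lambda(\mathcal E)\to1$, the reversal satisfies
$$\zeta H\le(1+s)^2(4r+8\sqrt r)/(8p)\to1.$$

*(b)* Write $m=m_r$ and $L'=\lfloor\frac12\log_2r\rfloor$. Let $\lambda$ have $r_k$ systems at $4^{-k}\mathbf 1$ for $k=1,\ldots,L'$. Here $r_k=\lfloor r2^{-k}\rfloor$ for $k\ge2$, and group 1 contains the rest. Thus $r_k$ is within a factor two of $r2^{-k}$, and $r_k\ge\sqrt r/2$. We use $\lambda$ only as a reference measure, so its ties are harmless.

Fix a budget $n$. Some group $k$ receives at most $n/L'$ replications in expectation under $\lambda$. At least half of its members then have $\mathrm E_\lambda[T_i]\le2n/(L'r_k)$. Choose two disjoint sets of $m+1$ such members. One of them, $S$, is the output under $\lambda$ with probability at most $1/2$.

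Put $s=r^{-1/8}$, and form $\mu$ by moving the members of $S$ to the points
$$-4^{-k}(1+is,\ 1-is),\qquad i=0,\ldots,m.$$
For large $r$ we have $\mathcal P(\mu)=S$, and each moved system has $\|\lambda_i-\mu_i\|^2/2\le9\cdot16^{-k}$. Some choice of $(k,S)$ recurs for infinitely many budgets. For that choice, (9) gives
$$\zeta\le\frac{36(m+1)}{L'\,r_k16^k}\qquad\text{at }\mu. \tag{10}$$

It remains to evaluate $H$ and $H_m$. For $j\notin S$, let $D_j=g_j+4^{-k}$, and put $\Theta=\sum_{j\notin S}2/D_j^2$. Then
$$\tfrac12(r_k-m-1)16^k\le\Theta\le2\sum_{i<k}r_i16^i+2\cdot16^k\sum_{i\ge k}r_i=O(r_k16^k).$$
Lowering $g_j$ by slightly more than $(1+ms)D_j$ makes $j$ Pareto. Hence $H\ge(1+ms)^{-2}\Theta$.

After at most $m$ deletions, some member of $S$ remains. Give the remaining members of $S$ the weight $8\cdot16^k/s^2$. Give each other remaining $j$ the weight $2/\{(1-(m+1)s)D_j\}^2$. Under a displacement of cost less than one, members of $S$ move by less than $s4^{-k}/2$, and $j$ moves by less than $(1-(m+1)s)D_j$. The Pareto set is therefore unchanged, and
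$$H_m\le(1+o(1))\Theta+8(m+1)r^{1/4}16^k=(1+o(1))\Theta.$$

So the sequence is $m$-stable. It is diffuse because $\delta\ge s4^{-k}$, which makes $H\delta^2$ at least a constant times $r^{1/4}$. Combining (10) with $H=O(r_k16^k)$ completes the proof. ∎

Together, Corollary 1 and Theorem 2 show that the fraction of the optimal rate that can be guaranteed on diffuse $m$-stable sequences has order $\min\{1,(m+1)/\log r\}$. When $m/\log r\to\infty$, every fraction below one can be guaranteed and none above one can. When $m=o(\log r)$, no positive fraction can be guaranteed.

## 5 CONCLUDING REMARKS

On diffuse bi-objective problems that withstand a sufficiently large multiple of $\log r$ deletions, the optimal value of Problem $Q$ can be attained up to a factor $1-\varepsilon$. The procedure needs only sub-Gaussian and conditioning bounds on the outputs.

The sharpness in Theorem 2 concerns classes of problems and does not rule out good performance on a particular unstable problem. The constants in the procedure are far too large for direct use, and we do not claim that the power $\log^5r$ is necessary. The argument also uses the linear order of a two-dimensional Pareto set, so it does not cover three or more objectives.

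## REFERENCES

Applegate, E. A., G. Feldman, S. R. Hunter, and R. Pasupathy. 2020. "Multi-objective Ranking and Selection: Optimal Sampling Laws and Tractable Approximations via SCORE". *Journal of Simulation* 14 (1): 21–40.

Auer, P., C.-K. Chiang, R. Ortner, and M. Drugan. 2016. "Pareto Front Identification from Stochastic Bandit Feedback". In *Proc. of the 19th International Conference on Artificial Intelligence and Statistics*.

Carpentier, A., and A. Locatelli. 2016. "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem". In *Proc. of the 29th Conference on Learning Theory*.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Proc. of the 36th Conference on Learning Theory*.

Feldman, G., and S. R. Hunter. 2018. "SCORE Allocations for Bi-objective Ranking and Selection". *ACM Transactions on Modeling and Computer Simulation* 28 (1).

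Glynn, P. W., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proc. of the 2004 Winter Simulation Conference*, 577–585.

Glynn, P. W., and S. Juneja. 2011. "Ordinal Optimization: A Nonparametric Framework". In *Proc. of the 2011 Winter Simulation Conference*.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Hunter, S. R., and G. Feldman. 2015. "Optimal Sampling Laws for Bi-objective Simulation Optimization on Finite Sets". In *Proc. of the 2015 Winter Simulation Conference*.

Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost Optimal Exploration in Multi-Armed Bandits". In *Proc. of the 30th International Conference on Machine Learning*.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17 (1): 1–42.

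Kone, C., M. Jourdan, and E. Kaufmann. 2024. "Pareto Set Identification with Posterior Sampling". arXiv:2411.04939.

Kone, C., E. Kaufmann, and L. Richert. 2024. "Bandit Pareto Set Identification: The Fixed Budget Setting". In *Proc. of the 27th International Conference on Artificial Intelligence and Statistics*.

Lee, L. H., E. P. Chew, S. Teng, and D. Goldsman. 2010. "Finding the Non-Dominated Pareto Set for Multi-Objective Simulation Models". *IIE Transactions* 42:656–674.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Pasupathy, R., S. R. Hunter, N. A. Pujowidianto, L. H. Lee, and C. Chen. 2014. "Stochastically Constrained Ranking and Selection via SCORE". *ACM Transactions on Modeling and Computer Simulation* 25 (1): 1–26.
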